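# Storage–Query Trade-offs for Global and Local Planning in Large MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear Markov decision process with $m$ core state-action pairs and effective horizon $H$. A global planner reaches constant accuracy by storing $\widetilde O(m)$ bits, and a local planner does so by making $\widetilde O(mH)$ queries to a generative model at runtime. We show that combining the two saves at most polylogarithmic factors. Even with unlimited preprocessing and only $O(\log^3m)$ actions, every planner must store $\widetilde\Omega(m)$ bits or make $\widetilde\Omega(mH)$ queries to choose its first action, provided $H\ge 20\log m$. Thus the $d$-dimensional output of the planner of Neu and Okolo (2023) cannot be shortened substantially unless the runtime cost rises to that of planning from scratch. We also show that smaller savings are possible. When $m$ is large and the horizon and number of actions are suitable polynomials in $L$, the optimal storage for $2^L$ queries per action is $m/L^{\Theta(1)}$.

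## 1 Introduction

A planner can use a generative model of a Markov decision process (MDP) at two different times. A *global* planner uses it in advance and leaves behind a stored policy, while a *local* planner uses it when a decision is due. Systems that combine a stored value function with lookahead search lie between these extremes, and rely on each resource making up for a shortage of the other. This paper asks how far such an exchange can go.

We study the question for linear MDPs whose $d$-dimensional features are convex combinations of the features of $m$ core state-action pairs (Yang and Wang, 2019; Wang et al., 2021). Under a related core-state assumption, Shariff and Szepesvári (2020) gave a local planner that queries every core state for each decision. Neu and Okolo (2023) gave a global planner that needs no runtime queries and stores one vector in $\mathbb R^d$. When $d=m$, each method pays at least $m$ in one of the two resources. A natural improvement would be a hybrid that stores about $\sqrt m$ bits and makes about $\sqrt m$ queries. Polynomial savings in both resources are possible in other problems, such as function inversion (Hellman, 1980).

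We prove that no such hybrid exists. The lower bound holds in the most favorable case of the setting of Neu and Okolo: the MDP is exactly linear, the core set is exact, the features are coordinate vectors, and the rewards are known. We complement it with a planner that does save a logarithmic factor in storage, so the logarithms in the lower bound cannot all be removed.

The closest lower bounds for planning count queries alone (Kearns et al., 2002; Azar et al., 2013; Weisz et al., 2022), and do not apply once preprocessing is free. Liberatore (2004) studies the size of policies for succinctly described MDPs, with no query budget. We know of no earlier bound for planning that constrains the stored output and the runtime queries together. For general query algorithms with advice, the standard techniques bound the *product* of the two resources (Yao, 1990; Coretti et al., 2018), and a bound of that form would leave the $\sqrt m$ hybrid open. For function inversion, going substantially beyond the product bound would imply new circuit lower bounds (Corrigan-Gibbs and Kogan, 2019). We can go beyond it because a generative model draws its randomness after the advice has been written.

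Our construction borrows two ideas. The first is to share a secret bit so that it can be recovered by an OR (Bogdanov et al., 2016), using the dual polynomials of Špalek (2008) and Bun and Thaler (2013). The second is to mask data with random positions of a long key (Maurer, 1992; Bellare et al., 2016). Dinur et al. (2023) use related encryption schemes to prove space lower bounds. Our Lemma 9 extends the Fourier estimates for random parities used by Gavinsky et al. (2007). The main new step is an induction that composes these ingredients over many levels, against an algorithm that has both advice and adaptive queries.

**Notation.** We write $[n]=\{1,\dots,n\}$, use $\oplus$ for addition modulo 2, and denote coordinate vectors by $e_z$. Logarithms are natural. For $u\in\{0,1\}^n$ and $I=(i_1,\dots,i_j)\in[n]^j$, let $\chi_I(u)=(-1)^{u(i_1)+\dots+u(i_j)}$.

## 2 Preliminaries

Let $(\mathcal X,\mathcal A,r,P,\gamma)$ be a finite MDP with $A\ge2$ actions, rewards in $[0,1]$, initial distribution $\nu_0$, and effective horizon $H=1/(1-\gamma)$. We use the normalized value functions $q^\pi=(1-\gamma)Q^\pi$ and $v^\pi=(1-\gamma)V^\pi$, which take values in $[0,1]$. The *loss* of an agent is
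$$\langle\nu_0,v^*\rangle-(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tr(x_t,a_t)\Big].$$
By the performance difference lemma (Kakade and Langford, 2002), the loss of a stationary policy $\pi$ is at most
$$H\max_x\ \mathbb E_{a\sim\pi(\cdot|x)}\big[v^*(x)-q^*(x,a)\big].\tag{1}$$

**Assumption (Linear MDP with an exact core set).** There is a feature map $\varphi:\mathcal X\times\mathcal A\to\mathbb R^d$, with matrix $\Phi$, such that $P=\Phi W$ and $r=\Phi\vartheta$ for some $W$ and $\vartheta$. There is also a set $\widetilde{\mathcal Z}$ of $m$ state-action pairs such that each $\varphi(x,a)$ is the mean of $\varphi$ under some distribution $b(x,a)$ on $\widetilde{\mathcal Z}$.

The assumption gives $q^\pi(x,a)=\langle b(x,a),q^\pi\rangle$, where the inner product is over core pairs.

**Definition ($(S,N)$-planner).** Everything except $P$ and $W$ is public. An $(S,N)$-planner consists of two procedures that share a random seed.

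- The *offline* procedure sees $P$ in full and outputs a string of $S$ bits.
- The *runtime* procedure sees this string and the trajectory so far. Before each action it may make $N$ adaptive queries at arbitrary pairs $(x,a)$, each returning a fresh sample from $P(\cdot|x,a)$. It may remember all earlier answers.

Neither procedure has any computational limit.

The two extreme cases are standard, and we prove them in Appendix B.1 for completeness.

**Proposition 1.** For $\varepsilon\in(0,1)$, loss at most $\varepsilon$ is achieved by an $(S,0)$-planner with $S=O(m\log(2H/\varepsilon))$, and by a $(0,N)$-planner with $N=O(mH\varepsilon^{-2}\log(mAH/\varepsilon))$.

## 3 A family of linear MDPs with secret-shared values

In our construction, each core pair has a hidden binary label that determines its value. Querying the pair returns a state whose actions point to random core pairs one level below. The OR of their labels usually equals the original label, so the maximum in the Bellman equation carries values upward almost without loss. However, any small number of these labels is uninformative. The following lemma, proved in Appendix A, supplies the distributions we need.

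**Lemma 2.** Let $k\ge2$ and $c\ge4$ be integers, and let $A=ck^2$. There are distributions $D_0,D_1$ on $\{0,1\}^A$ that give the same expectation to every polynomial of degree less than $k$, and satisfy $D_1(\mathbf 0)=0$ and $D_0(\mathbf 0)\ge1-3/c$.

Fix an integer $L\ge1$, a horizon $H\ge20L$, and $m\ge 2L+4$. Set
$$n=\Big\lfloor\frac{m-2}{2L+2}\Big\rfloor,\qquad\rho=\frac{20L}H.$$
The family is indexed by *keys* $u_0,\dots,u_L\in\{0,1\}^n$.

**Nodes.** There are $m$ nodes. The *inner* nodes are the triples $(h,i,s)\in\{0,\dots,L\}\times[n]\times\{0,1\}$. Such a node has *level* $h$ and *label* $u_h(i)\oplus s$. The remaining nodes are *terminal*, and two of them are called win and lose.

**States and features.** A state is an $A$-tuple of nodes $x=(z_1,\dots,z_A)$. Action $a$ *selects* the node $z_a$ and has feature $\varphi(x,a)=e_{z_a}\in\mathbb R^m$. Write $[z]=(z,\dots,z)$. The core pairs are the $m$ pairs $([z],1)$. The initial state is $((L,i,0),(L,i,1),\dots,(L,i,1))$, with $i$ uniform in $[n]$.

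**Rewards and transitions.** Selecting win earns reward 1, and all other rewards are 0. Selecting a terminal node $z$ leads to $[z]$. Selecting an inner node $z$ leads to $[z]$ with probability $1-\rho$, and otherwise to an *expansion* of $z$, defined as follows.

- At level 0, the expansion is $[\text{win}]$ if the label is 1, and $[\text{lose}]$ otherwise.
- At level $h\ge1$ with label $\lambda$, draw a *share vector* $w\sim D_\lambda$ and independent uniform *positions* $i_1,\dots,i_A\in[n]$. The expansion is the state with entries
$$z_a=\big(h-1,\ i_a,\ w_a\oplus u_{h-1}(i_a)\big),\qquad a\in[A].\tag{2}$$

The node $z_a$ in (2) has label $w_a$. Rewards and transitions depend only on the selected node, so the assumption of Section 2 holds with $d=m$. The public data do not depend on the keys.

**Lemma 3.** In every initial state, selecting the node of label 0 gives an optimal action value at least $0.9\,(1-3/c)^L$ below that of selecting the node of label 1.

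*Proof.* Let $g=\gamma\rho/(1-\gamma+\gamma\rho)$. For an inner node $z$, the Bellman equation gives $q^*(z)=g\,\mathbb E[\max_aq^*(z_a)]$, where $(z_a)$ is an expansion of $z$. By induction on the level, $q^*(z)$ depends only on the level and the label, and label 1 is better by some $\Delta_h\ge0$. The maximum takes the lower value only when $w=\mathbf 0$. Hence $\Delta_0=g$ and $\Delta_h=gD_0(\mathbf 0)\Delta_{h-1}$. Finally, $1-g\le(1-\gamma)/\rho=1/(20L)$, so $g^{L+1}\ge0.9$. ∎

## 4 Main results

**Theorem 4.** There is an absolute constant $C$ with the following property. Let $L\ge6$ be an integer, $m\ge CL^{11}5^L$ and $H\ge20L$. There is a family of linear MDPs with common public data, an exact core set of size $m=d$, and $A=750L^3$ actions, such that every $(S,N)$-planner with loss at most $1/4$ on the family satisfies
$$S>\frac{m}{CL^7}\qquad\text{or}\qquad N>\frac{5^LH}{10^4L}.$$

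Taking the largest admissible $L$ gives $L\le\log m$ and $5^L=\Omega(m/\log^{11}m)$, which proves the following.

**Corollary 5.** For all sufficiently large $m$ and all $H\ge20\log m$, there is such a family with $O(\log^3m)$ actions on which loss at most $1/4$ requires
$$S=\Omega\Big(\frac m{\log^7m}\Big)\qquad\text{or}\qquad N=\Omega\Big(\frac{mH}{\log^{12}m}\Big).$$

Both alternatives match Proposition 1 up to logarithmic factors. Since $d=m$, the first also matches the size of the softmax parameter of Neu and Okolo (2023), stored with logarithmic precision. The bound applies to any stored object, whether it encodes a policy, a value function, a model, or hints for a search procedure.

A constant number of actions suffices if the accuracy decreases slowly with $m$.

**Theorem 6.** Fix $\alpha\in(0,1)$ and let $A=25\lceil12/\alpha\rceil^3$. For all sufficiently large $m$ and all $H\ge20\log m$, there is such a family with $A$ actions on which loss at most $m^{-\alpha}$ requires $S>m^{1-\alpha}$ or $N>m^{1-\alpha}H$.

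In the other direction, some storage can always be exchanged for queries, at a cost independent of $m$.

**Theorem 7.** Let $\varepsilon\in(0,1)$, $p\in(0,1/2]$ and $\Lambda=\log(AH/(p\varepsilon))$. For linear MDPs with an exact core set, there is an $(S,N)$-planner with loss at most $\varepsilon$ and
$$S=O(pm\Lambda),\qquad \log N=O(\Lambda^2/p).$$

This planner stores the optimal values of about $pm$ core pairs and searches until it meets them. Its analysis is in Appendix B.2. To compare it with Theorem 4, take the parameters of that theorem with $L$ large and $H$ polynomial in $L$, and choose $p=\Theta(\log^2L/L)$. The least worst-case storage that permits loss $1/4$ with $2^L$ queries per action then lies between $\Omega(m/L^7)$ and $O(m\log^3L/L)$.

## 5 Analysis

The lower bounds rest on a guessing game. A planner only has to guess one key bit, but our induction requires bounds on guessing the parity of many bits. Throughout this section, let $T=5^{L-1}$.

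**Definition (Parity game).** The keys $u_0,\dots,u_h$ are independent and uniform. An encoder computes an $S$-bit advice string $\sigma$ from the keys and a shared random seed. A decoder receives the seed, the advice, and an independent uniform challenge $I\in[n]^j$. It makes at most $T$ adaptive *calls*, each returning a fresh expansion of a chosen inner node of level at most $h$. It then outputs $Y\in[-1,1]$. Let $\mathrm{Adv}_h(j,S)$ be the supremum of $|\mathbb E[\chi_I(u_h)Y]|$ over all encoders and decoders.

Conditioning on the seed shows that deterministic strategies give the same supremum. We first relate the game to planning.

**Lemma 8.** If $\mathrm{Adv}_L(1,S)\le1/10$ and $N\le5^LH/(10^4L)$, then every $(S,N)$-planner has loss at least $\frac13(1-3/c)^L$ on some member of the family.

*Proof.* Draw the keys uniformly and use the offline procedure as the encoder. On challenge $i$, the decoder runs the runtime procedure in the initial state indexed by $i$. It answers queries to terminal nodes itself. For a query to an inner node $z$, it makes a call with probability $\rho$ and otherwise answers $[z]$. If more than $T$ calls are needed, it stops and outputs 0. Since $\rho N\le T/100$, Markov's inequality bounds the probability of this event by $1/100$.

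Otherwise, the first action selects some node $(L,i,s)$, and the decoder outputs $Y=(-1)^{s+1}$. Then $\chi_i(u_L)Y=1$ exactly when that node has label 1. The probability $f$ that the planner selects label 0 therefore satisfies $1-2f\le1/10+1/100$, so $f\ge0.44$. By Lemma 3, the average loss is at least $0.44\cdot0.9\,(1-3/c)^L$. ∎

The next lemma shows that short advice does not make a random parity correlate with a polynomial of much lower degree. The polynomial may depend on both the advice and the challenge.

**Lemma 9.** Let $1\le\ell\le j$ and $S+2j\le n$. For each $\sigma\in\{0,1\}^S$ and $I\in[n]^j$, let $f_{\sigma,I}:\{0,1\}^n\to[-1,1]$ have degree less than $\ell$. Then, for uniform $u$ and $I$,
$$\mathbb E_u\max_\sigma\big|\mathbb E_I[\chi_I(u)f_{\sigma,I}(u)]\big|\le4^j\Big(\frac{S+2j}n\Big)^{(j-\ell+1)/2}.$$

*Proof.* Write $g_\sigma(u)=\mathbb E_I[\chi_I(u)f_{\sigma,I}(u)]$. Let $M$ be the least positive even integer with $Mj\ge S$, so that $Mj\le S+2j$. For independent challenges $I_1,\dots,I_M$,
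$$\mathbb E_u\,g_\sigma^M=\mathbb E_{I_1,\dots,I_M}\,\mathbb E_u\Big[\prod_t\chi_{I_t}\prod_tf_{\sigma,I_t}\Big].$$
List the $Mj$ indices in these challenges, and let $R$ count those that repeat an earlier index. At least $Mj-2R$ indices occur exactly once, so $\prod_t\chi_{I_t}$ is a parity of at least that many bits. The product $\prod_tf_{\sigma,I_t}$ has degree at most $M(\ell-1)$. The inner expectation is therefore zero unless $R\ge R_0:=M(j-\ell+1)/2$, and it is always at most 1.

Each index is a repeat with conditional probability at most $Mj/n\le1$. A union bound over the locations of the repeats gives $\mathbb E_ug_\sigma^M\le2^{Mj}(Mj/n)^{R_0}$. Hence
$$\mathbb E_u\max_\sigma|g_\sigma|\le\Big(\sum_\sigma\mathbb E_ug_\sigma^M\Big)^{1/M}\le2^{S/M}\,2^j\,(Mj/n)^{(j-\ell+1)/2}.$$
Since $S/M\le j$, the claim follows. ∎

We also need a discrete Taylor formula. For $F:\{0,1\}^t\to\mathbb R$, let $\partial_iF$ be the value of $F$ with coordinate $i$ set to 1 minus its value with that coordinate set to 0. For a set $U$, write $\partial_U=\prod_{i\in U}\partial_i$ and $y^U=\prod_{i\in U}y_i$. Let $y_{<U}$ be $y$ with all coordinates $i\ge\min U$ set to zero. Then, for every $\ell\ge1$,
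$$F(y)=\sum_{|U|<\ell}y^U\,\partial_UF(\mathbf 0)+\sum_{|U|=\ell}y^U\,\partial_UF(y_{<U}).\tag{3}$$
For $\ell=1$, this follows by switching on the coordinates of $y$ one at a time. Applying that case to each $\partial_UF(y_{<U})$ passes from $\ell$ to $\ell+1$.

The following lemma is the main step. It removes one level of the game at the cost of slightly longer advice and a new parity to guess.

**Lemma 10.** Let $B=2T(2eck)^k$, $1\le\ell\le j$ and $S+2j\le n$. For $h\ge1$,
$$\mathrm{Adv}_h(j,S)\le(3T)^{\ell-1}4^j\Big(\frac{S+2j}n\Big)^{(j-\ell+1)/2}+B^\ell\,\mathrm{Adv}_{h-1}(k\ell,\,S+TA).\tag{4}$$
For $h=0$ and $\ell>T$, the bound holds without the second term.

*Proof.* Fix a deterministic strategy, and write $u=u_h$ and $u'=(u_0,\dots,u_{h-1})$. For $y\in\{0,1\}^T$, define *experiment $y$* by changing the game as follows. If the $t$-th call is to a node of level $h$ and label $\lambda$, it is answered as if the label were $y_t\lambda$. Calls to lower levels are unchanged.

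Let $F(y)$ be the expected output in experiment $y$, for given $\sigma,I,u,u'$. Here $\sigma$ is treated as a free parameter. The real game has $y=\mathbf 1$ and $\sigma=\sigma(u',u)$, and (3) gives
$$F(\mathbf 1)=\sum_{|U|<\ell}\partial_UF(\mathbf 0)+\sum_{|U|=\ell}\partial_UF(\mathbf 1_{<U}).\tag{5}$$
We bound the correlation of each sum with $\chi_I(u)$.

*The first sum.* Fix $\sigma$, $I$ and $u'$. If $y$ has fewer than $\ell$ ones, experiment $y$ reads fewer than $\ell$ bits of $u$. As a function of $u$, the value $F(y)$ is then an average of decision trees of depth less than $\ell$, so it has degree less than $\ell$. The first sum in (5) is a signed sum of at most
$$\sum_{t<\ell}\binom Tt2^t\le(3T)^{\ell-1}$$
such values. Applying Lemma 9 for each fixed $u'$ gives the first term of (4). When $\ell>T$ the second sum is empty, which settles the case $h=0$.

*The second sum.* Fix $u$, $I$, and $U$ with $|U|=\ell$. From now on $u'$ is random and the advice is $\sigma(u',u)$. For $w=(w_t)_{t\in U}\in\{0,1\}^{U\times[A]}$, let $G(w)$ be the expected output, averaged also over $u'$, of the following experiment.

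- Calls at times $t\notin U$ are answered as in experiment $\mathbf 1_{<U}$.
- At a time $t\in U$, a call to a node of level $h$ and label 1 is answered by (2) with share vector $w_t$. Any other call is answered as in the real game.

Drawing each $w_t$ independently from $D_{y_t}$ recovers the experiment with switches $(y_t)_{t\in U}$. Therefore
$$\mathbb E_{u'}\,\partial_UF(\mathbf 1_{<U})=\sum_wG(w)\prod_{t\in U}(D_1-D_0)(w_t).$$
Now apply (3) with order $k$ to each block $w_t$ in turn. By Lemma 2, the terms of degree less than $k$ vanish against $D_1-D_0$. In each block, what remains is a combination of $k$-th order differences with total absolute weight at most $2\binom Ak$. Thus
$$\big|\mathbb E_{u'}\,\partial_UF(\mathbf 1_{<U})\big|\le\Big(2\binom Ak\Big)^\ell\max_{w,\ K\subseteq U\times[A],\ |K|=k\ell}|\partial_KG(w)|.\tag{6}$$

*Reduction to level $h-1$.* Fix $w$ and $K$, and redraw the bits $(w_\omega)_{\omega\in K}$ uniformly at random. In the resulting experiment,
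$$|\partial_KG(w)|=2^{k\ell}\,\Big|\mathbb E\big[(-1)^{\sum_{\omega\in K}w_\omega}\,Y\big]\Big|.$$
Draw the positions for the level-$h$ calls in advance, as two independent uniform arrays $I'\in[n]^K$ and $J\in[n]^{[T]\times[A]}$. Entry $a$ of the answer at time $t$ uses position $I'_{t,a}$ if $(t,a)\in K$ and the share vector $w_t$ is in use. Otherwise it uses $J_{t,a}$. This leaves the law of the experiment unchanged.

For $\omega\in K$, define $s_\omega=w_\omega\oplus u_{h-1}(I'_\omega)$. These bits are uniform and independent of $(u',I',J)$, and
$$(-1)^{\sum_{\omega\in K}w_\omega}=(-1)^{\sum_{\omega\in K}s_\omega}\,\chi_{I'}(u_{h-1}).$$

We can now build a strategy for the level-$(h-1)$ game with challenge $I'$. Its seed contains $J$ and $s$. Its advice consists of $\sigma(u',u)$ and the $TA$ bits $u_{h-1}(J_{t,a})$, and does not depend on $I'$. Its decoder runs the original decoder and forwards the calls below level $h$.

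The new decoder answers level-$h$ calls itself. It knows their labels, because $u$ is fixed. It writes $(h-1,I'_\omega,s_\omega)$ for entries that use $I'$, and computes all other entries from its advice. It finally outputs $(-1)^{\sum_\omega s_\omega}Y$. This strategy shows that
$$|\partial_KG(w)|\le2^{k\ell}\,\mathrm{Adv}_{h-1}(k\ell,S+TA).$$
Substitute this into (6), use $\binom Ak\le(eck)^k$, sum over the at most $T^\ell$ sets $U$, and average over $u$ and $I$. The result is the second term of (4). ∎

It remains to solve the recursion.

**Lemma 11.** Let $k=5\kappa$ for an integer $\kappa\ge6$. Then $\mathrm{Adv}_L(1,S)\le1/10$ whenever
$$p:=\frac{S+(L+2)TA}n\le\big(30\,ck\,T^{1/\kappa}\big)^{-3}.\tag{7}$$

*Proof.* Set $\ell_h=5^{L-h}$, $S_h=S+(L-h)TA$ and $\tau=(20B)^{-1/4}$. We show by induction that
$$\mathrm{Adv}_h(\kappa\ell_h,S_h)\le\tau^{\ell_h}\qquad\text{for }0\le h<L.\tag{8}$$
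Apply Lemma 10 with $\ell=\ell_h$ and $j=\kappa\ell_h$. Since $j\le kT\le TA$, we have $(S_h+2j)/n\le p$. Also $(\kappa-1)/2\ge5\kappa/12$, so the first term of (4) is at most $(3T\,4^\kappa p^{5\kappa/12})^{\ell_h}$. By (7) and the definition of $B$,
$$\frac{3T\,4^\kappa p^{5\kappa/12}}\tau\le3\cdot40^{1/4}\Big(4\Big(\frac{2e}{30}\Big)^{5/4}\Big)^\kappa\le8\cdot2^{-\kappa}\le\frac12.$$
The first term is therefore at most $\tau^{\ell_h}/2$.

For $h=0$ there is no second term, because $\ell_0>T$. For $h\ge1$ we have $k\ell_h=\kappa\ell_{h-1}$, so the induction hypothesis bounds the second term by $(B\tau^5)^{\ell_h}=(\tau/20)^{\ell_h}$. This proves (8).

Finally, Lemma 10 with $h=L$ and $j=\ell=1$ gives $\mathrm{Adv}_L(1,S)\le4\sqrt p+B\tau^5\le1/20+1/20$. ∎

**Proof of Theorem 4.** Take $\kappa=L$ and $c=30L$, so that $A=750L^3$. Since $T^{1/\kappa}\le5$, the right side of (7) is at least $(22500L^2)^{-3}$.

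Suppose that both claimed inequalities fail. For large $C$ we have $n\ge m/(4L)$, and
$$(L+2)TA\le300L^45^L\le\frac{300m}{CL^7}.$$
Hence $p\le1204/(CL^6)$, and (7) holds for a sufficiently large absolute constant $C$. Lemmas 11 and 8 then give loss at least $\frac13(1-\frac1{10L})^L\ge0.3$, a contradiction. ∎

**Proof of Theorem 6.** Take $\kappa=c=\lceil12/\alpha\rceil$, and let $L$ be the largest integer with $5^L\le m^{1-\alpha/2}$. Suppose that $S\le m^{1-\alpha}$ and $N\le m^{1-\alpha}H$. Then $p=O_\alpha(m^{-\alpha/2}\log^2m)$, while the right side of (7) is $\Omega_\alpha(m^{-\alpha/4})$. For large $m$, both (7) and $N\le5^LH/(10^4L)$ hold. By Lemmas 11 and 8, the loss on some member of the family is at least
$$\tfrac13(1-\alpha/4)^L\ge\tfrac13m^{-\alpha/2}>m^{-\alpha}.\qquad∎$$

## 6 Discussion

**Consequences for global planning.** The offline query complexity of the method of Neu and Okolo may be improved, but the size of its output is optimal up to logarithmic factors. This remains true if the agent may use the generative model at runtime, until its query budget comes within polylogarithmic factors of the cost of solving the problem from scratch.

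**The role of fresh samples.** Lemma 10 uses the positions in a simulator response as the challenge of a new game. This is valid because the advice cannot depend on those positions. The construction also uses the large state space, since one sample must describe $A$ freshly chosen core pairs. Our argument therefore gives no comparable bound for deterministic or tabular MDPs.

**Remaining gaps.** We have not determined the exponent in the storage bound $m/L^{\Theta(1)}$, which lies between 1 and 7. We also do not know whether Corollary 5 holds with two actions, or whether its query bound can gain the factor $\varepsilon^{-2}$ that appears in Proposition 1.

## Appendix A: Missing proofs for Section 3

**Proof of Lemma 2.** The construction follows Špalek (2008) and Bun and Thaler (2013). On the $k+1$ points $0,1,c,4c,\dots,(k-1)^2c$, define
$$\psi(t)=\prod_{t'\ne t}(t'-t)^{-1},$$
where the product runs over the other $k$ points. Up to sign, $\sum_t\psi(t)f(t)$ is the $k$-th divided difference of $f$, so it vanishes when $\deg f<k$. In particular, the positive and negative parts of $\psi$ have equal mass.

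Normalize these two parts to probability distributions. To sample from $D_0$, draw $t$ from the positive part and then a uniform vector of Hamming weight $t$. Define $D_1$ in the same way from the negative part. Given $t$, a multilinear monomial of degree $j<k$ has mean $\binom tj/\binom Aj$, which is a polynomial of degree $j$ in $t$. Hence $D_0$ and $D_1$ agree on all polynomials of degree less than $k$.

The signs of $\psi$ alternate along the points, starting with $\psi(0)>0$. Thus $D_1(\mathbf 0)=0$, and the other positive points are $cj^2$ with $j$ odd. For $1\le j<k$,
$$\frac{|\psi(cj^2)|}{\psi(0)}=\frac1{cj^2-1}\prod_{\substack{1\le i<k\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac1{cj^2-1}\cdot\frac{2\,(k-1)!^2}{(k-1-j)!\,(k-1+j)!}\le\frac2{(c-1)j^2}.$$
The sum of these bounds over odd $j$ is at most $\pi^2/(4(c-1))<3/(c-1)$. Therefore $D_0(\mathbf 0)\ge(c-1)/(c+2)\ge1-3/c$. ∎

## Appendix B: Missing proofs for Sections 2 and 4

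### B.1 Proof of Proposition 1

For the first claim, store $q^*$ on the core set, rounded down to multiples of $\varepsilon/H$. Act greedily with respect to the interpolated values and apply (1).

For the second claim we use the plug-in method with a leave-one-out argument, as in Agarwal et al. (2020), Li et al. (2020) and Wang et al. (2021). Before the first action, draw $M$ samples at each core pair $z$, and let $\widehat P_z$ be their empirical distribution. Let $\widehat q$ solve
$$\widehat q(z)=(1-\gamma)r(z)+\gamma\,\mathbb E_{x\sim\widehat P_z}\max_a\langle b(x,a),\widehat q\rangle.$$
Then follow the policy $\widehat\pi(a|x)\propto\exp(\beta\langle b(x,a),\widehat q\rangle)$, where $\beta=H\log(A)/\varepsilon$.

*Concentration.* Replace the equation at $z$ by $\widehat q(z)=t$, for $t\in[0,1]$. The solution is independent of the samples at $z$, is 1-Lipschitz in $t$, and equals the original solution for some $t$. The value function of its softmax policy is $2\beta H$-Lipschitz in $t$. Hence $v^{\widehat\pi}$ is uniformly within $1/M$ of one of $O(\beta HM)$ functions that are independent of the samples at $z$.

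The empirical Bernstein inequality (Maurer and Pontil, 2009) states that the mean of $M$ i.i.d. variables in $[0,1]$, with empirical variance $\widehat{\mathrm{Var}}$, has error $O\big(\sqrt{\widehat{\mathrm{Var}}\log(2/\delta)/M}+\log(2/\delta)/M\big)$ with probability $1-\delta$. By a union bound, with probability $1-\varepsilon$, both policies $\pi\in\{\pi^*,\widehat\pi\}$ and all $z$ satisfy
$$\xi(z):=\gamma\big|(\widehat P_z-P_z)v^\pi\big|\le\sqrt{\iota\gamma\widehat{\mathrm{Var}}_z(v^\pi)/M}+\iota/M,$$
where $\iota=O(\log(mAHM/\varepsilon))$.

*Evaluation error.* For either policy, let $\mathsf K$ be the stochastic matrix whose row $z$ is $\mathbb E_{x\sim\widehat P_z,\,a\sim\pi(\cdot|x)}\,b(x,a)$. Put $\mathsf G=(\mathrm{Id}-\gamma\mathsf K)^{-1}$ and $\widehat q^\pi=(1-\gamma)\mathsf Gr$, and let $q$ be $q^\pi$ restricted to the core set. The Bellman equation gives $|q-\widehat q^\pi|\le\mathsf G\xi$ and $|q-\gamma\mathsf Kq|\le1-\gamma+\xi$. By Jensen's inequality,
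$$\gamma\widehat{\mathrm{Var}}(v^\pi)\le\gamma\mathsf Kq^2-(\gamma\mathsf Kq)^2\le(\gamma\mathsf K-\mathrm{Id})q^2+2(1-\gamma)+2\xi.$$
Let $E=\|\mathsf G\xi\|_\infty$. Applying $\mathsf G$ gives $\gamma\mathsf G\,\widehat{\mathrm{Var}}(v^\pi)\le2+2E$. The rows of $\mathsf G$ sum to $H$, so Cauchy–Schwarz yields
$$E\le\sqrt{\iota H(2+2E)/M}+\iota H/M.$$
Thus $E\le\varepsilon$ for a suitable $M=O(H\varepsilon^{-2}\log(mAH/\varepsilon))$.

*Conclusion.* The softmax loses at most $\varepsilon/H$ relative to the maximum in each state, so $\widehat q^{\widehat\pi}\ge\widehat q-\varepsilon$. Also $\widehat q\ge\widehat q^{\pi^*}$. On the event above, we get $q^{\widehat\pi}\ge\widehat q-2\varepsilon$ and $\widehat q\ge q^*-\varepsilon$ on the core set, and hence $v^{\widehat\pi}\ge v^*-4\varepsilon$. The expected loss is at most $5\varepsilon$, and rescaling $\varepsilon$ completes the proof. ∎

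### B.2 Proof of Theorem 7

We combine sparse sampling (Kearns et al., 2002) with the fact that a random set meets long paths (Ullman and Yannakakis, 1991). Set
$$\zeta=\frac\varepsilon{4AH},\qquad\delta=\frac{p\zeta}4,\qquad\ell=\Big\lceil\frac{\log(1/\delta)}p\Big\rceil.$$
Let $\mathcal W$ contain each core pair independently with probability $p$. The *stored value* of a core pair is its value under $q^*$, rounded down to a multiple of $\delta$.

*Exploring a core pair.* To explore $z$, draw $M$ states $x_1,\dots,x_M$ from $P(\cdot|z)$. For each $j$ and $a$, draw $M$ core pairs from $b(x_j,a)$, and let $\widehat b_{j,a}$ be their empirical distribution. Call these at most $AM^2$ pairs the successors of $z$, and define
$$(\widehat{\mathcal T}q)(z)=(1-\gamma)r(z)+\frac\gamma M\sum_j\max_a\langle\widehat b_{j,a},q\rangle.$$
By Hoeffding's inequality,
$$|(\widehat{\mathcal T}q^*)(z)-q^*(z)|\le\delta/H\tag{9}$$
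fails with probability at most $2(AM+1)\exp(-M\delta^2/(2H^2))$.

*Estimating one value.* To estimate $q^*(z_0)$, explore in breadth-first order the set $\mathcal N$ of pairs at directed distance less than $\ell$ from $z_0$. Each pair is explored once, and $|\mathcal N|\le(AM^2)^\ell$. Every exploration uses fresh samples. By a union bound, there is an $M$ with $\log M=O(\Lambda)$ such that (9) holds throughout $\mathcal N$ with probability at least $1-\delta$.

Let $\widehat q$ equal the stored value on $\mathcal W$, vanish outside $\mathcal N\cup\mathcal W$, and satisfy $\widehat q=\widehat{\mathcal T}\widehat q$ on $\mathcal N\setminus\mathcal W$. By contraction, these conditions determine a unique vector with entries in $[0,1]$. The estimate is $\widehat q(z_0)$.

Suppose that (9) holds on $\mathcal N$. Outside $\mathcal N\setminus\mathcal W$ we have $\widehat q\le q^*$, so monotonicity and contraction give $\widehat q\le q^*+\delta$ everywhere. For the other direction, let row $z\in\mathcal N$ of $\mathsf K$ be the average over $j$ of the distribution $\widehat b_{j,a}$ that maximizes $\langle\widehat b_{j,a},q^*\rangle$. On $\mathcal N\setminus\mathcal W$,
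$$q^*-\widehat q\le\delta/H+\gamma\mathsf K(q^*-\widehat q).$$
Iterate this inequality along the Markov chain $\mathsf K$ started at $z_0$, until the chain meets $\mathcal W$ or leaves $\mathcal N$. This gives
$$q^*(z_0)-\widehat q(z_0)\le2\delta+\Pr(\text{the chain leaves }\mathcal N\text{ without meeting }\mathcal W).$$
A path that leaves $\mathcal N$ first visits at least $\ell$ distinct pairs. Neither $\mathcal N$ nor $\mathsf K$ depends on $\mathcal W$, so the last probability has mean at most $(1-p)^\ell\le\delta$. Including the event that (9) fails, we obtain $\mathbb E|\widehat q(z_0)-q^*(z_0)|\le4\delta$.

*The offline procedure.* Call $z_0$ *bad* if its expected estimation error, given $\mathcal W$, exceeds $\zeta$. By Markov's inequality, each pair is bad with probability at most $4\delta/\zeta=p$. Choose $\mathcal W$ so that $|\mathcal W|$ plus the number of bad pairs is at most $2pm$. Store this collection of pairs, their stored values, and a flag for membership in $\mathcal W$. Counting subsets of size at most $2pm$ shows that this takes $O(pm\Lambda)$ bits. Every core value can now be either read from storage or estimated, with expected error at most $\zeta$.

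*The runtime procedure.* In state $x$, for each action $a$, draw $\lceil\zeta^{-2}\rceil$ core pairs from $b(x,a)$ and average their estimated values. The expected error in estimating $q^*(x,a)$ is at most $2\zeta$. The action with the largest estimate therefore has expected gap at most $4A\zeta=\varepsilon/H$. Using fresh samples at every step makes the resulting policy stationary, so (1) bounds its loss by $\varepsilon$. The number of queries per action is at most
$$A\lceil\zeta^{-2}\rceil\,M\,(AM^2)^\ell=\exp\big(O(\Lambda^2/p)\big).\qquad∎$$
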